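# On the Limits of Dropping Updates in Erasure Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates of $K$ packets over an erasure channel with feedback. Before each channel use, it either continues the current update or drops it for a fresh one. Javani, Zorgui and Wang proposed dropping after $c_i$ consecutive erasures of the $i$-th packet. We determine how far their results can be improved in two directions. For independent erasures of probability $\epsilon$, we locate the optimal tolerances $c_i$. Their lower bound for peak age of information (AoI) is tight to within $3/(1-\epsilon)$. For average AoI, the optimal tolerances are nondecreasing, as they observed numerically, but follow a nonlinear law that ends at $(K^2+O(K))/(1-\epsilon)$. For arbitrary erasure patterns and $K\ge2$, the best tolerance policy has competitive ratio $3$ for average AoI. We find how much of this factor a deterministic continue-or-drop policy can remove: as $K\to\infty$, the optimal ratio is $3-\exp\big(-2\sqrt{\ln 3\,\ln K}+O(\ln\ln K)\big)$.

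## I. Introduction

Remote monitoring and control depend on recent information, and a single measurement often fills many packets. When some of them are lost, the sender must choose between finishing a measurement that is growing stale and discarding the work already done.

The age of information (AoI) of [1] measures the result of such choices by the age of the newest update at the monitor. Peak AoI [2] records this age just before each delivery.

Several works treat long updates on erasure channels. In [3], fixed and infinite incremental redundancy are analyzed, and [4] studies coding without feedback. In [5], the continue-or-drop problem is posed as a Markov decision process whose optimal policy is shown to have a threshold structure. In [6], finishing every update is shown to be within a factor $2$ of optimal on parallel channels with independent erasures. Without a statistical model, competitive ratios are obtained in [7], [8] for scheduling one-packet updates among several users. In [9], a $4$-competitive policy is given for updates with arbitrary arrivals and sizes.

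The closest work, and our starting point, is that of Javani, Zorgui and Wang [10]. They drop an update after $c_i$ consecutive erasures of its $i$-th packet and seek the best vector $\mathbf c$. For peak AoI, they prove that it is nondecreasing and that $c_i^*\ge\lceil (i-1)/(1-\epsilon)\rceil$, with an upper bound only for $K=2$. For average AoI, they treat $\epsilon\to0$ to first order and report monotonicity from simulation. They also find numerically that the infinite tolerance policy, which needs no knowledge of the channel, is close to optimal.

This raises two questions. Where do the optimal tolerances lie? And how much can dropping improve on infinite tolerance if it too must work without a channel model?

For the first question, we show for all $K\ge i\ge2$ and $0<\epsilon<1$ that $(1-\epsilon)c_i^*$ lies between $i-1$ and $i+2$ for peak AoI. For average AoI, we prove monotonicity and show that
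$$(1-\epsilon)c_i^*=\frac{(i-1)(K+i-1)+O(K)}{2(K-i+1)}.$$

For the second question, we compare a policy with the best schedule for the erasure pattern that actually occurs. Infinite tolerance is always within a factor $3$. For large $K$, we construct a deterministic policy that lowers this factor by about $\exp(-2\sqrt{\ln3\,\ln K})$. We then prove that this improvement is the largest possible, up to a power of $\ln K$, among deterministic continue-or-drop policies. The analysis uses the potential function method of [11].

Section II gives the model and two lemmas. Section III treats independent erasures, Section IV treats arbitrary erasures, and Section V concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. System Model and Preliminaries

Slot $t$ is the interval $(t-1,t]$. At the start of a slot, the source either sends the next missing packet of its current update, or *drops* that update for good and sends the first packet of one generated at that instant. If slot $t$ is not erased, there is an *arrival* at time $t$. The source learns the outcome immediately.

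An update is delivered when its $K$-th packet arrives, and a new one is then started. Its *service time* runs from generation to delivery, and a *cycle* runs from one delivery to the next. The *remainder* is the number of missing packets of the current update, so it always lies in $[K]$. The age is $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time of the last delivered update and $u(0)=0$.

A *policy* is any deterministic rule that chooses between the two actions from the past outcomes. The *tolerance policy* $\mathbf c=[c_1,\dots,c_K]$ of [10] drops after $c_i\in\{1,2,\dots,\infty\}$ consecutive erasures of packet $i$.

Suppose first that slots are erased independently with probability $\epsilon\in(0,1)$, and let $q=1-\epsilon$. If $S$ is the service time and $Y$ is the cycle length, then [10, Lemma 1] gives the average and peak AoI as
$$\Delta(\mathbf c)=\mathbb E[S]+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]},\qquad PAoI(\mathbf c)=\mathbb E[S]+\mathbb E[Y].\tag{1}$$
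Define
$$b_j=\frac{\epsilon^{c_j}}{1-\epsilon^{c_j}},\quad \mu_j=\frac1q-c_jb_j,\quad P_k=\prod_{j=k+1}^K(1+b_j),\quad M_k=\sum_{j=1}^k\mu_j,\quad Z=\sum_{k=1}^KP_k,$$
with $b_j=c_jb_j=0$ when $c_j=\infty$.

**Lemma 1.** *The number $\mu_j$ lies in $[1,1/q]$ and is strictly increasing in $c_j$. Moreover,*
$$\Delta(\mathbf c)=\frac Zq+\frac1Z\sum_{k=1}^KP_kM_k-\frac12,\qquad PAoI(\mathbf c)=\frac Zq+M_K.\tag{2}$$

*Proof.* Let $Y_i$ be the time from the start of a cycle until some update first has $i$ received packets, with $Y_0=0$. The number $G$ of these slots spent on an $i$-th packet is geometric, with mean $1/q$ and variance $\epsilon/q^2$.

Write $G=c_iJ+R$ with $1\le R\le c_i$, so that $J$ counts the drops at packet $i$. The variables $J$ and $R$ are independent, $\mathbb E[J]=b_i$, and $\operatorname{Var}J=b_i(1+b_i)$. Hence $\mathbb E[R]=\mu_i$. Since $R$ is distributed as $G$ given $G\le c_i$, the first claim follows, and $\mathbb E[S]=M_K$.

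Now $Y_i$ is $G$ plus $1+J$ independent copies of $Y_{i-1}$. Its mean $x_i$ and variance $v_i$ therefore satisfy
$$x_i=(1+b_i)x_{i-1}+\frac1q,\qquad v_i=(1+b_i)\big(v_{i-1}+b_ix_{i-1}^2+2c_ib_ix_{i-1}\big)+\frac{\epsilon}{q^2}.$$
For $t_i=x_i^2-v_i-x_i$, these give $t_i=(1+b_i)(t_{i-1}+2\mu_ix_{i-1})$. Multiplying the recursions by $P_i$ and summing, we get
$$P_ix_i=\frac1q\sum_{k=1}^iP_k,\qquad t_K=\frac2q\sum_{k=1}^KP_k(M_K-M_k).$$
Substituting $\mathbb E[Y]=x_K=Z/q$ and $\mathbb E[Y^2]=2x_K^2-x_K-t_K$ in (1) gives (2). ∎

Next, let $e$ be an arbitrary infinite erasure pattern. For a policy $\pi$, put
$$F_\pi(T)=\int_0^T\Delta_\pi(t)\,dt,\qquad \Delta(\pi,e)=\limsup_{T\to\infty}\frac{F_\pi(T)}T,\qquad \Delta^*(e)=\inf_\pi\Delta(\pi,e).$$
The infimum includes schedules written with full knowledge of $e$. The *competitive ratio* of $\pi$ and its optimal value are
$$\rho(\pi)=\sup_{e:\,\Delta^*(e)<\infty}\frac{\Delta(\pi,e)}{\Delta^*(e)},\qquad \rho_K=\inf_\pi\rho(\pi).$$

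Call a pair of real times $0<s<t$ *close* if $(s,t]$ contains fewer than $K$ arrivals. Let $L(T)$ be the area of the set of close pairs with $t\le T$.

**Lemma 2.** *Suppose that, after any history, $\pi$ delivers an update within $2K$ consecutive unerased slots. If $F_\pi(T)\le\rho L(T)$ at every delivery time $T$ of every pattern, then $\rho(\pi)\le\rho$.*

*Proof.* Let $\ell(t)$ be the measure of the set of $s$ for which $(s,t)$ is close. Under any policy, $(s,t)$ is not close when $s\le u(t)$. Thus $\ell(t)\le\Delta(t)$, and $\limsup L(T)/T\le\Delta^*(e)$.

Also, $\ell(t')\ge\ell(t)-(t-t')$ for $t'<t$. So $L(t)\ge\ell(t)^2/2$, which makes $\sqrt{2L}$ a $1$-Lipschitz function. Given an integer $T$, make all later slots unerased and apply the hypothesis at the next delivery. This gives $F_\pi(T)\le\frac\rho2\big(\sqrt{2L(T)}+2K\big)^2$. Divide by $T$ and let $T\to\infty$. ∎

## III. Optimal Tolerances for Independent Erasures

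Both expressions in (2) are continuous on the compact set $\{1,2,\dots,\infty\}^K$, so minimizers exist. The entry $c_1$ appears only through $\mu_1$, so $c_1^*=1$, as noted in [10].

### A. Average AoI

We first prove the monotonicity observed in [10]. As in the peak AoI argument there, we exchange adjacent entries.

**Theorem 1.** *For every $K$ and $\epsilon\in(0,1)$, each minimizer of $\Delta(\mathbf c)$ satisfies $c_1^*\le c_2^*\le\dots\le c_K^*$.*

*Proof.* If $c_j>c_{j+1}$, exchanging them lowers $M_j$ and $P_j$ and changes no other $M_k$ or $P_k$. First lower $M_j$, which strictly decreases $\Delta$ in (2). Let $\bar M\le K/q$ be the resulting weighted mean of the $M_k$. Then lowering $P_j$ by $p>0$ changes $\Delta$ by
$$-p\Big(\frac1q-\frac{\bar M-M_j}{Z-p}\Big).$$
This is negative because $Z-p\ge K$. ∎

**Theorem 2.** *For $2\le i\le K$ and $\epsilon\in(0,1)$, each minimizer of $\Delta(\mathbf c)$ satisfies*
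$$(1-\epsilon)c_i^*=\frac{(i-1)(K+i-1)+O(K)}{2(K-i+1)},$$
*where the implied constant does not depend on $i$, $K$ or $\epsilon$.*

*Proof.* Take a minimizer, replace its $i$-th entry by $\infty$, and let $P_k,M_k,Z$ refer to the resulting vector. Put
$$Z_1=\sum_{k<i}P_k,\quad Z_2=\sum_{k\ge i}P_k,\quad H=\frac{\sum_{k\ge i}P_kM_k}{Z_2}-\frac{\sum_{k<i}P_kM_k}{Z_1},\quad W=\frac{Z_1Z}{qZ_2}-\frac{Z_1H}{Z}.$$
We have $Z_1\ge i-1$ and $Z_2\ge K-i+1$. The weights $P_k$ are nonincreasing and $\mu_j\le1/q$, so $qH\le(K+i)/2-1\le Z_1+Z_2/2$. It follows that
$$qW\ge\frac{Z_1^2}{Z_2}+\frac{Z_1Z_2}{2Z}\ge\frac{Z_1}2\ge\frac{i-1}2.\tag{3}$$

Now set the $i$-th entry to $c$, and let $b=\epsilon^c/(1-\epsilon^c)$. This multiplies $P_k$ by $1+b$ for $k<i$ and subtracts $cb$ from $M_k$ for $k\ge i$. By (2), the average AoI falls by
$$\omega(c)\Big(c-W-\frac{Z_1^2b}{qZ_2}\Big),\qquad\text{where }\ \omega(c)=\frac{Z_2b}{Z+Z_1b}=\frac{Z_2\epsilon^c}{Z-Z_2\epsilon^c}.$$
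This saving is negative for $c\le W$. For $c\ge W$, (3) gives $Z_1^2b/(qZ_2)\le cb<1/q$, so the saving at $c_0=\lceil W+2/q\rceil$ is at least $\omega(c_0)/q$. At $c_0+n$ it is at most $\omega(c_0)e^{-qn}(3+qn)/q$, which is smaller when $qn\ge2$. Hence
$$W<c_i^*<W+5/q.\tag{4}$$

By (3) and (4), $qc_j^*>(j-1)/2$ for every $j\ge2$. Since $b_j\le1/(e^{qc_j^*}-1)$, both $b_j$ and $qc_j^*b_j$ are $O(e^{-j/3})$ for $j\ge2$. Thus $P_k=1+O(e^{-k/3})$ and $qM_k=k-\Gamma+O(e^{-k/3})$ for $k\in[K]$, with $\Gamma$ independent of $k$. Summing gives
$$Z_1=i-1+O(1),\qquad Z_2=K-i+1+O(e^{-i/3}),\qquad qH=K/2+O(1).$$
Therefore
$$qW=(i-1)\Big(\frac K{K-i+1}-\frac12\Big)+O\Big(\frac K{K-i+1}\Big),$$
and (4) completes the proof. ∎

### B. Peak AoI

The lower bound below is essentially [10, Theorem 8]. The upper bound shows that it cannot be raised by $3/(1-\epsilon)$.

**Theorem 3.** *For $2\le i\le K$ and $\epsilon\in(0,1)$, each minimizer of $PAoI(\mathbf c)$ satisfies*
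$$\frac{i-1}{1-\epsilon}<c_i^*<\frac{i+2}{1-\epsilon}.$$

*Proof.* Define $P_k$, $Z_1$ and $b$ as in the previous proof. By (2), changing the $i$-th entry from $\infty$ to $c$ saves $b(c-Z_1/q)$. So $qc_i^*>Z_1\ge i-1$. Increasing $c$ by one multiplies $b$ by less than $\epsilon$, so it strictly reduces the saving once $c\ge(Z_1+\epsilon)/q$. Hence $qc_i^*<Z_1+1$.

The lower bound gives $\epsilon^{c_j^*}\le e^{1-j}$. So $P_k-1\le x_k/(1-x_k)$, where $x_k=\sum_{n\ge k}e^{-n}$. The first two of these bounds are below $1.4$ and $0.28$, and each later one is at most $1/e$ times its predecessor. Their sum is less than $2$, so $Z_1<i+1$. ∎

**Remark 1.** If $K\to\infty$ and $i/K\to x\in(0,1)$, the ratio of the optimal tolerances for average and peak AoI tends to $(1+x)/(2-2x)$. The peak AoI bound of [10] therefore fails for average AoI when $x<1/3$. At the last packet, it is too small by a factor of about $K$.

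## IV. Average AoI under Arbitrary Erasures

### A. Tolerance Policies

All the optimal tolerances above are finite. Without independence, this makes them fragile.

**Proposition 1.** *Let $K\ge2$. A tolerance policy has competitive ratio $3$ if $c_2=\dots=c_K=\infty$, and infinite competitive ratio otherwise.*

*Proof.* If $c_i<\infty$ for some $i\ge2$, separate successive arrivals by $c_i$ erasures. The policy never delivers, while $\Delta^*(e)<\infty$.

For $[\infty,\dots,\infty]$, let $y_1,y_2,\dots$ be the service times and put $y_0=0$. Any two times inside one service interval are close. So at each delivery,
$$F=\sum_n\big(y_{n-1}y_n+y_n^2/2\big)\le\frac32\sum_ny_n^2\le3L,$$
and Lemma 2 applies. A finite $c_1$ keeps the delivery times and can only lower the age.

For tightness, take one unerased slot followed by repetitions of $X$ erased and $K$ unerased slots. Every service time exceeds $X$, so the average AoI is at least $3X/2$. Starting an update at each run of $K$ unerased slots gives $(X+3K)/2$. Let $X\to\infty$. ∎

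In the rest of this section, $K$ exceeds a sufficiently large absolute constant, and
$$\eta=(\ln K)^{-1/2},\qquad \Lambda=2\sqrt{\ln3\,\ln K}.$$

**Theorem 4.** *There are absolute constants $C_0,C_1>0$ such that, for all sufficiently large $K$, the optimal competitive ratio of deterministic continue-or-drop policies satisfies*
$$3-(\ln K)^{C_0}e^{-\Lambda}\ \le\ \rho_K\ \le\ 3-C_1(\ln K)^{-5/2}e^{-\Lambda}.$$

Informally, dropping at a small fraction $\theta$ of a cycle is a bet that wins $\theta$ or loses $2\theta$. The channel can make it lose only by leaving the source with a small remainder. The source then triples its stake, which explains the constant $\ln3$. The next two subsections prove the two bounds.

### B. A Policy with Ratio below 3

Let $\lambda=\ln(3+60\eta)$ and $V=2\sqrt{\lambda\ln K}=\Lambda+O(1)$. The function
$$Q(v)=\frac1\lambda\int_0^v\min(w,V-w)\,dw$$
increases from $0$ to $\ln K$ on $[0,V]$. For $r\in[K]$, define the decreasing function
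$$\varphi(r)=\eta^3\exp\big(-Q^{-1}(\ln r)\big),$$
whose smallest value is $\varphi_0=\eta^3e^{-V}$. Let $h(r)$ be the number of $j\in[K]$ with $\varphi(j)\ge(3+60\eta)\varphi(r)$. These indices are $1,\dots,h(r)$.

**Lemma 3.** *If $1\le j\le r-h(r)-1$, then $\varphi(j)-\varphi(r)\ge4\varphi(r)^2+2\eta^2\varphi_0$.*

*Proof.* Let $v=Q^{-1}(\ln r)$ and $w=\min(v,V-v)$. Then
$$h(r)+1\ge\exp Q\big((v-\lambda)^+\big)\ge re^{-w-\lambda}\ge re^{-w}/4.$$
So $\ln r-\ln j\ge e^{-w}/4$. Since $Q'\le V/(2\lambda)\le1/\eta$, we obtain
$$\varphi(j)-\varphi(r)\ge\frac\eta4e^{-w}\varphi(r)=\max\Big\{\frac{\varphi(r)^2}{4\eta^2},\frac{\eta\varphi_0}4\Big\}.$$
This implies the claim for $\eta\le1/16$. ∎

**The policy.** The first update is never dropped. If a delivered update had service time $a$, define its *mark* $r$ as the remainder $\eta a$ time units before its delivery. Measure time from this delivery, and let
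$$z=\lceil(1+20\eta)\varphi(r)a\rceil.$$
The source drops at time $z$ if the new cycle has not ended and $(\eta z,z]$ contains at most $h(r)$ arrivals. It makes no other drop in the cycle.

*Proof of the upper bound in Theorem 4.* Consider a cycle after the first, and rescale time so that $a=1$. Write $\varphi=\varphi(r)$ and $h=h(r)$. Service times are at least $K$ slots and $\eta\varphi_0K\ge1$, so
$$(1+20\eta)\varphi\le z\le(1+21\eta)\varphi.$$

Let $y$ and $r'$ be the service time and mark of the update delivered in this cycle, and put $\varphi'=\varphi(r')$. Let $\zeta=z$ if there is a drop and $\zeta=0$ otherwise. The mark $r'$ is read at time $t'=\zeta+(1-\eta)y$.

During the cycle, $F$ grows by $F_c=\zeta+y+(\zeta+y)^2/2\le1+2y^2$. Also $L$ grows by $L_c=y^2/2+X$, where $X$ is the area of the close pairs with $s<\zeta$ and $t$ in the cycle. We use the potential $(\frac12-\varphi(r))a^2\ge0$ and define
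$$\begin{aligned}G&=3L_c-F_c-\big[(\tfrac12-\varphi')y^2-(\tfrac12-\varphi)\big]\\&=\tfrac12(y-1)^2+3X+\varphi'y^2-\varphi-\zeta(1+y+\zeta/2).\end{aligned}$$
We claim that
$$G\ge\tfrac12\eta^2\varphi_0F_c.\tag{5}$$

If $|y-1|\ge\eta$, then $\frac12(y-1)^2\ge\eta^2(1+2y^2)/18$. The negative terms of $G$ are $O(\eta^3)(1+2y^2)$, so (5) holds. Suppose then that $|y-1|<\eta$. Now $F_c\le2$ and $t'>z$, and it suffices to show $G\ge\eta^2\varphi_0$.

- **No drop, $r'>r$.** If $-\eta<s<0<t<t'$, then $(s,t]$ has at most $r+K-r'<K$ arrivals. So $X\ge\eta/2$ and $G\ge3\eta/2-\eta^3$.

- **No drop, $r'\le r$.** Here $\varphi'\ge\varphi$ and $\frac12(y-1)^2+\varphi(y^2-1)\ge-2\varphi^2$. Thus
$$G\ge3X+\tfrac12(\varphi'-\varphi)-2\varphi^2.$$
If the remainder at time $\eta z$ exceeds $r$, all pairs with $-\eta<s<0<t<\eta z$ are close. Then $X\ge\eta^2\varphi$ and $G\ge\eta^2\varphi$. Otherwise $r'\le r-h-1$, because $(\eta z,z]$ had more than $h$ arrivals. Lemma 3 then gives $G\ge\eta^2\varphi_0$.

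- **Drop, $r'>h$.** If $\eta z<s<z<t<t'$, then $(s,t]$ has at most $h+K-r'<K$ arrivals. So $X\ge(1-3\eta)z$, and
$$G\ge(3-9\eta)z-(2+2\eta)z-\varphi\ge\eta\varphi.$$

- **Drop, $r'\le h$.** Now $\varphi'\ge(3+60\eta)\varphi$, so
$$G\ge\big[(3+60\eta)(1-2\eta)-1-(2+2\eta)(1+21\eta)\big]\varphi\ge\eta\varphi.$$

This proves (5). It also holds in the first cycle with initial potential $0$, since there $F_c=L_c=y^2/2$. Undoing the rescaling and summing over cycles gives $3L\ge(1+\eta^2\varphi_0/2)F$ at every delivery. By Lemma 2, the ratio is at most $3-\eta^2\varphi_0=3-\eta^5e^{-V}$. ∎

### C. A Matching Lower Bound

Fix a policy $\pi$, and set
$$\Lambda_0=\Lambda-C_0\ln\ln K,\quad \delta=e^{-\Lambda_0},\quad \rho=3-\delta,\quad m=\lceil3\ln K\rceil,\quad s^*=\Big\lfloor\frac K{m+2}\Big\rfloor.$$
We build a pattern together with a reference schedule $\sigma$. Since $\pi$ is deterministic, its reaction to any continuation is known in advance. The schedule $\sigma$ drops in every slot for which we specify nothing else.

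A *position* is a finite initial part of the pattern and of $\sigma$. Its remainder is that of $\pi$. It has *lead* $B$ if the final ages satisfy
$$\Delta_\sigma\le B\le\Delta_\pi-\rho\Delta_\sigma.$$
The *gain* of an extension is the integral of $\Delta_\pi-\rho\Delta_\sigma$ over it.

Let $f(s)$ be the supremum of those $\alpha$ for which there is a constant $C$ with the following property. For every $B\ge C$, each position with lead $B$ and remainder at least $s$ has an extension of at most $CB$ slots with gain at least $\alpha B^2$.

The function $f$ is nondecreasing. Erasing $\lfloor B/2\rfloor$ slots shows that $f(1)\ge1/4$. Our aim is to prove $f(s^*)>2$. In estimates involving $B$, implied constants may depend on $K$ and the other fixed parameters, but not on $B$ or the position.

**Lemma 4.** *Let $\theta\in[\delta/2000,\eta]$, $x\in[1/2,4]$ and $h,s\in[s^*]$. For large $B$, every position with remainder at least $s+mh$ has an extension of length $yB+O(1)$, with no delivery before its last $K$ slots, that ends in one of these ways:*

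*(a) $y=x$, $\ \Delta_\pi\ge xB$, $\ \Delta_\sigma=K$, and the remainder is at least $s$.*

*(b) $y=x$, $\ \Delta_\pi\ge(x-\theta)B-O(1)$, $\ \Delta_\sigma=K$, and the remainder is at least $s^*$.*

*(c) $\theta\le y\le x$, $\ \pi$ has made no delivery in the extension, $\ \Delta_\sigma\le\eta yB+O(1)$, and the remainder is at least $h$.*

*Proof.* Let $\theta=\tau_1<\dots<\tau_m=x$ be a geometric progression. Since $\ln(x/\theta)\le\Lambda+9\le(m-1)\eta$, we have $\tau_j-\tau_{j-1}\le\eta\tau_j$. Let *group* $j$ consist of $h$ unerased slots beginning $\lceil\tau_jB\rceil$ slots into the extension, and erase all other slots. The remainder exceeds $mh$, so $\pi$ cannot deliver during the groups.

Suppose $\pi$ drops after group $1$ and by the end of group $m$. Choose $j\ge2$ such that the first such drop occurs after group $j-1$ and by the end of group $j$. Stop at group $j$ and append $K-2h$ unerased slots. The schedule $\sigma$ delivers an update begun at group $j-1$. The policy receives at most $K-h$ packets after its drop. This is outcome (c) with $y=\tau_j$.

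Otherwise, let $R$ be the remainder after group $m$. The current update holds all of that group, so $R\le K-h$. Consider appending $K$ unerased slots.

If $\pi$ would drop in one of the first $R$ of them, append only $K-h$, and let $\sigma$ deliver an update begun at group $m$. This is outcome (c) with $y=x$.

If not, append all $K$, and let $\sigma$ deliver a fresh update in them. The policy delivers its current update, receives $K-R$ more packets, and ends with remainder at least $R$. If it made no drop up to the end of group $1$, the delivered update was generated no later than the start of the extension, and $R\ge s$. This is (a). If it did, that update was generated by the end of group $1$, and $R\ge K-mh\ge s^*$. This is (b). ∎

Write $\alpha^*=f(s^*)$ and $g(\alpha)=(\alpha-\frac12)^2+\delta/8$.

**Lemma 5.** *Suppose $\alpha^*\le2$. Let $h,s\in[s^*]$, $\ \theta\in[\delta/2000,\eta]$, $\ 1/4\le\beta\le f(h)$, and $\beta\le\alpha\le\min\{f(s),\beta+\eta\}$. Then*
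$$f(s+mh)\ge\min\Big\{\alpha+g(\alpha)-16\Big(\theta-\frac{(\alpha^*-\alpha)\alpha}{\alpha^*}\Big)^+,\ \ \beta+(1+2\beta-22\eta)\theta\Big\}.$$

*Proof.* From a position with lead $B$, apply Lemma 4 with $x=2\alpha$. Until the last $K$ slots, the integrand at time $t$ is at least $B-(2-\delta)t$. Throughout, $\Delta_\sigma=O(B)$. So the gain is at least $(y-(1-\delta/2)y^2)B^2-O(B)$.

Up to $O(1)$, the three outcomes have leads $xB$, $(x-\theta)B$ and $(1+(1-3\eta)y)B$. Continue from them using the definitions of $f(s)$, $f(s^*)$ and $f(h)$, respectively. The total length is $O(B)$. Up to an arbitrarily small loss, the coefficient of $B^2$ in the total gain is bounded as follows.

In (a), it is at least
$$x-(1-\delta/2)x^2+\alpha x^2=\alpha+4\alpha(\alpha-\tfrac12)^2+2\delta\alpha^2\ge\alpha+g(\alpha).$$

In (b), the same expression is increased by
$$\alpha^*(x-\theta)^2-\alpha x^2\ge-2\alpha^*x\Big(\theta-\frac{(\alpha^*-\alpha)\alpha}{\alpha^*}\Big),$$
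and $2\alpha^*x\le16$.

In (c), it is at least
$$y-y^2+\beta\big(1+(1-3\eta)y\big)^2\ge\beta+y(1+2\beta-12\eta-y).$$
For $\theta\le y\le10\eta$, this is at least $\beta+(1+2\beta-22\eta)\theta$. For $y>10\eta$, the bound $y\le2\beta+2\eta$ makes the last bracket at least $1/2$. The expression is then at least $\beta+5\eta\ge\beta+(1+2\beta)\theta$. ∎

**Lemma 6.** *If $C_0$ is a large enough absolute constant and $K$ is large, then $\alpha^*>2$.*

*Proof.* Suppose $\alpha^*\le2$. We construct pairs $(\beta,h)$ with $f(h)\ge\beta$, starting from $(1/4,1)$, and check at the end that no argument of $f$ exceeds $s^*$. Put $D=\alpha^*-\beta$. While $D>\delta/200$, take one of two steps.

- **Fine step**, if $D\le\eta$ and $|\beta-\frac12|\le2\eta$: set $\theta=D/3$ and $\beta'=\beta+(\frac23-10\eta)D$.
- **Coarse step**, otherwise: set $\theta=\min(\eta,D/9)$ and $\beta'=\beta+\theta$.

In both cases $\theta\in[\delta/2000,\eta]$, $\ \beta'\le\beta+\eta$, and
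$$\theta\le(\alpha^*-\beta')\beta/\alpha^*,\qquad\beta'\le\beta+(1+2\beta-22\eta)\theta.$$
For a fine step, these follow from $\beta/\alpha^*\ge1-3\eta$ and $\beta\ge\frac12-2\eta$. For a coarse step, they follow from $\beta\ge1/4$, $\alpha^*\le2$ and $\alpha^*-\beta'\ge8D/9$.

By Lemma 5, if $f(s)\ge\alpha$ with $\alpha\in[\beta,\beta']$, then $f(s+mh)\ge\min\{\alpha+g(\alpha),\beta'\}$. So we may pass to the pair $(\beta',(1+mN)h)$, where
$$N=\Big\lceil(\beta'-\beta)\big/\min_{[\beta,\beta']}g\Big\rceil.$$

Once $D\le\delta/200$, Lemma 5 with $\alpha=\beta$, $s=h$ and $\theta=\delta/200$ gives $f((1+m)h)>\alpha^*$. This contradicts the monotonicity of $f$, provided that $(1+m)h\le s^*$.

It remains to bound the final $h$. Each step lowers $D$ by $\eta$ or multiplies it by at most $8/9$, so there are $O(1/\eta)$ steps. Every step has $\ln N\le\Lambda_0=O(1/\eta)$. We divide the steps into four classes.

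1. Coarse steps with $|\beta-\frac12|>2\eta$. Here $g\ge\eta^2$ on $[\beta,\beta']$, so $N\le\lceil1/\eta\rceil$.

2. Other coarse steps. Each has $D>\eta$ and raises $\beta$ by at least $\eta/9$, so there are at most $37$.

3. Fine steps in which $\frac12$ is within $D/10$ of $[\beta,\beta']$. Then $D/5\le\alpha^*-\frac12\le11D/10$. A fine step at least halves $D$, so there are at most three.

4. Other fine steps. Here $g\ge D^2/100+\delta/8$, so $N\le\lceil100\min(1/D,D/\delta)\rceil$. With $w=\ln(1/D)$, this gives $\ln N\le\min(w,\Lambda_0-w)^++O(1)$.

In the last class, the values of $w$ are at least $\ln3-30\eta$ apart. The function $\min(w,\Lambda_0-w)^+$ is unimodal, with integral $\Lambda_0^2/4$ and maximum $\Lambda_0/2$. Its sum over these values is therefore at most $\Lambda_0^2/(4(\ln3-30\eta))+\Lambda_0$. Including a factor $1+m$ for each step, we get
$$\ln\big((1+m)h\big)\le\frac{\Lambda_0^2}{4\ln3}+O\Big(\frac{\ln\ln K}\eta\Big),$$
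with an implied constant that does not depend on $C_0$. Finally,
$$\frac{\Lambda_0^2}{4\ln3}\le\frac{\Lambda\Lambda_0}{4\ln3}\le\ln K-\frac{C_0\ln\ln K}{3\eta}.$$
For large $C_0$, this gives $(1+m)h\le s^*$. ∎

*Proof of the lower bound in Theorem 4.* Fix a large $B$ and repeat the following phase forever.

First, give $K$ unerased slots in which $\sigma$ delivers a fresh update. Add at most $K$ more, until $\pi$ drops or delivers. Now $\Delta_\sigma\le2K$, and the remainder is at least $K-1\ge(m+1)s^*$.

Second, apply Lemma 4 with $x=1$, $\theta=\eta$ and $s=h=s^*$. For some $y\in[\eta,1]$, this gains at least $-y^2B^2-O(B)$. In all three outcomes, it ends with lead $(1-3\eta)yB-O(1)$ and remainder at least $s^*$.

Third, use Lemma 6 to gain at least $2(1-3\eta)^2y^2B^2-O(B)$ in $O(B)$ further slots.

Each phase lasts $O(B)$ slots, so $\Delta_\sigma=O(B)$ at all times and the first part loses only $O(B)$. For large $B$, every phase thus has positive gain, and $F_\pi\ge\rho F_\sigma$ at the end of each phase. The phase lengths and $\Delta_\sigma$ are bounded. Hence the resulting pattern $e$ has $\Delta^*(e)<\infty$ and
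$$\Delta(\pi,e)\ge\rho\,\Delta(\sigma,e)\ge\rho\,\Delta^*(e).$$
Since $\pi$ was arbitrary, $\rho_K\ge3-\delta=3-(\ln K)^{C_0}e^{-\Lambda}$. ∎

## V. Conclusion

For independent erasures, we located the optimal tolerances of [10] for both age metrics and proved their monotonicity for average AoI. For arbitrary erasures, we determined, up to a power of $\ln K$, how much a deterministic dropping rule can improve on the factor $3$ of infinite tolerance. That result is asymptotic, and its constants are not meant for practical values of $K$. Its lower bound does not cover sources that randomize or resume an abandoned update.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

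[3] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," in *Proc. IEEE ISIT*, 2017.

[4] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[5] S. Feng and J. Yang, "Age-optimal transmission of rateless codes in an erasure channel," in *Proc. IEEE ICC*, 2019, arXiv:1904.13048.

[6] S. Banerjee and S. Ulukus, "Information freshness with multi-channel rateless codes," arXiv:2612.47076.

[7] R. Bhattacharjee and A. Sinha, "Competitive algorithms for minimizing the maximum age-of-information," arXiv:2005.05873.

[8] A. Mandal, R. Bhattacharjee, and A. Sinha, "Optimizing age-of-information in adversarial environments with channel state information," arXiv:2109.12353.

[9] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399.

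[10] A. Javani, M. Zorgui, and Z. Wang, "On the age of information in erasure channels with feedback," in *Proc. IEEE ICC*, 2020, arXiv:1911.05840.

[11] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, 1985.
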